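# Precise Minimax Redundancy for Sources near a Smooth Parametric Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a block of $n$ symbols from a finite alphabet has an arbitrary distribution within relative entropy $R$ of some member of a regular $d$-parameter family. We find the minimax average redundancy over this set to within $o(1)$, for ideal (real) codeword lengths and, under a nonlattice condition, for prefix codes. It equals $R+\frac d2\log\frac n{2\pi}+\log V+\Psi(R)$. Here $\Psi$ is explicit, and $V$ is the Jeffreys volume of only those parameters whose entropy rate exceeds $r=\lim R/n$. The radius may be fixed or grow with $n$, provided that it stays away from zero, $r$ is below the largest entropy rate, and the parameters of entropy rate exactly $r$ form a null set. We also solve the Gawrychowski–Gagie problem for all radii bounded away from zero. Its solution connects the formulas of Clarke–Barron, Rissanen and Drmota–Szpankowski. The regularity and nonlattice conditions are verified for the family of all memoryless sources, for all Markov sources of a given order, and for smooth subfamilies with probabilities bounded away from zero.

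## I. Introduction

### A. Preliminaries

When ideal codeword lengths designed for a nominal distribution $\mu$ are used on a source $\nu$, the average length exceeds the entropy $\mathbb H(\nu)$ by
$$\mathbb D(\nu\|\mu)=\sum_x\nu(x)\log\frac{\nu(x)}{\mu(x)}.$$
Baer, Rezaei and Charalambous [1] therefore model uncertainty by the ball $\mathbb D(\nu\|\mu)\le R$ and seek the code of least worst-case redundancy. They suggest two extensions: a nominal distribution with unknown parameters, and finite-state Markov sources. We treat both.

Let $\mathcal X$ be an alphabet of $M\ge2$ letters. Let $\{\mu_\theta\}$ be a family of sources on $\mathcal X$, indexed by an open set $\Theta\subseteq\mathbf R^d$ with $d\ge1$, each giving positive probability to every string. For $x\in\mathcal X^n$ write $\Lambda_x(\theta)=\log\mu_\theta(x)$. The true distribution is any $\nu$ on $\mathcal X^n$ with $\mathbb D(\nu\|\mu_\theta)\le R$ for some $\theta$. It need not be stationary or have finite memory.

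Logarithms are natural and lengths are in nats. A *code* is a function $L$ on $\mathcal X^n$ satisfying the Kraft inequality $\sum_xe^{-L(x)}\le1$. For a $D$-ary prefix code, every $L(x)$ must be a multiple of $\Delta=\log D$. For ideal lengths there is no such restriction, and we put $\Delta=0$.

### B. Objectives

Each objective of [1] extends to a nominal family.

*Average Minimax Redundancy Approach:* Put
$$\rho^{\rm AL}(L,\theta,R)=\sup_{\nu:\,\mathbb D(\nu\|\mu_\theta)\le R}\big(\mathbb E_\nu L-\mathbb H(\nu)\big).\tag{1}$$
Our main problem is to find $J_n^{\rm AL}(R)=\inf_L\sup_\theta\rho^{\rm AL}$.

*Gawrychowski–Gagie Approach* [2]: The code is not charged for the loss $\mathbb D(\nu\|\mu_\theta)$ suffered by the nominal source's own ideal code. This leaves
$$\rho^{\rm GG}(L,\theta,R)=\sup_{\nu:\,\mathbb D(\nu\|\mu_\theta)\le R}\mathbb E_\nu\big[L(X)+\Lambda_X(\theta)\big],\tag{2}$$
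with $J_n^{\rm GG}(R)=\inf_L\sup_\theta\rho^{\rm GG}$. Clearly $\rho^{\rm AL}\le R+\rho^{\rm GG}$. At $R=0$, $J_n^{\rm GG}$ is the usual minimax redundancy of the family. At $R=\infty$ it is Shtarkov's minimax regret [3].

*Exponential Approach:* The objective of Nath [4], to which [1] reduces its problem, becomes
$$J_n^{\exp}(\beta)=\inf_L\sup_\theta\frac1\beta\log\mathbb E_{\mu_\theta}e^{\beta(L(X)+\Lambda_X(\theta))},\qquad\beta>0.$$
It is tied to (2) by the Donsker–Varadhan inequality
$$\mathbb E_\nu T\le\frac1\beta\Big(\mathbb D(\nu\|\mu)+\log\mathbb E_\mu e^{\beta T}\Big).\tag{3}$$

*Maximal Minimax Redundancy Approach:* This objective degenerates for long blocks. If $\mu_\theta(x)\ge e^{-cn}$ for all $x$, a ball of fixed radius $R>0$ lets any one string have probability $R/(cn)$. The maximal pointwise redundancy of every code is then at least $n\log M-O(\log n)$. We do not pursue it.

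### C. Literature Review

The two classical formulas of universal coding concern the extreme radii. Let $I$ be the Fisher information rate. For ideal lengths and regular families, the minimax regret is
$$\frac d2\log\frac n{2\pi}+\log\int\sqrt{\det I}+o(1)$$
[5]–[7], and the minimax redundancy is smaller by $d/2$ [8], [9]. Drmota and Szpankowski [10] found the cost of integer lengths in the regret of memoryless sources, and Jacquet and Szpankowski [11] treated the regret of Markov sources.

The closest earlier result between the extremes is that of Yagli, Altuğ and Verdú [12], who found $J_n^{\exp}(\beta)$ for ideal lengths and the family of all memoryless sources. Related Rényi asymptotics appear in [13], [14]. For that family, ideal lengths and fixed $R$, our upper bound follows from [12] and (3). The matching lower bound does not, because (3) replaces the hard constraint by a penalty. Feder and Polyanskiy [15] and Vituri and Feder [16] study regret when the true source lies in a larger class, chiefly one of memoryless sources. Makalic and Schmidt [17] use an exponential criterion to pass from Bayesian to worst-case two-part coding.

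To our knowledge, the values of (1) and (2) at intermediate radii were not known for these families, with either kind of length. Two effects appear that are absent from the classical formulas. A radius linear in $n$ removes low-entropy parameters from the Jeffreys integral. Also, the cost of integer lengths depends on the radius, and for large radii it cannot be obtained from any least favorable prior.

## II. Minimax Redundancy Coding around a Family

Call the family *regular* if the following hold. Limits at $\theta$ are in $\mu_\theta$-probability.

**(A1)** Each function $\theta\mapsto\log\mu_\theta(x_t\mid x_1,\dots,x_{t-1})$ is $C^3$. Its derivatives of orders one to three are bounded on compact subsets of $\Theta$, uniformly in $t$ and $x$.

**(A2)** There are continuous functions $h>0$ and $I\succ0$ on $\Theta$ such that, for almost every $\theta$,
$$-\Lambda_X(\theta)/n\to h(\theta),\qquad-\nabla^2\Lambda_X(\theta)/n\to I(\theta).$$

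**(A3)** Some estimator satisfies $\tilde\theta(X)\to\theta$ for almost every $\theta$.

**(A4)** $\int_\Theta\sqrt{\det I}<\infty$, and for each $\eta>0$ there is a compact $K\subset\Theta$ with $\sum_x\sup_{\theta\notin K}\mu_\theta(x)\le\eta n^{d/2}$ for all large $n$.

For prefix codes we also require a nonlattice condition.

**(A5)** For almost every $\theta$, every integer $k\ne0$ and every $u\in\mathbf R^d$,
$$\mathbb E_{\mu_\theta}\exp\big(2\pi ik\Lambda_X(\theta)/\Delta+iu^\top\nabla\Lambda_X(\theta)/\sqrt n\big)\to0.$$

To state the solution, define
$$V(r)=\int_{\{h>r\}}\sqrt{\det I(\theta)}\,d\theta,\qquad S_n(r)=\Big(\frac n{2\pi}\Big)^{d/2}V(r).$$
Let $\xi$ be standard normal in $\mathbf R^d$, and let $U$ be uniform on $[0,1]$ and independent of $\xi$. Put
$$Y=\Delta U-\log\gamma-\tfrac12|\xi|^2,\qquad\gamma=\frac1{\mathbb Ee^{-\Delta U}}=\frac\Delta{1-e^{-\Delta}},$$
$$\psi(\beta)=\frac1\beta\log\mathbb Ee^{\beta Y}=\frac1\beta\log\frac{e^{\beta\Delta}-1}{\beta\Delta}-\log\gamma-\frac d{2\beta}\log(1+\beta),$$
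$$\Psi(R)=\inf_{\beta>0}\Big(\psi(\beta)+\frac R\beta\Big).\tag{4}$$
When $\Delta=0$, the two fractions involving $\Delta$ are read as $1$.

Tilting by $e^{\beta Y}$ gives $\xi$ the normal law $N_\beta$, with variance $1/(1+\beta)$ in each coordinate, and gives $U$ the density $g_\beta(u)\propto e^{\beta\Delta u}$. The relative entropy of this tilt is
$$R_\beta=\mathbb D(N_\beta\|N_0)+\int_0^1g_\beta\log g_\beta,$$
which increases continuously from $0$ to $\infty$. The tilt attains equality in (3), so
$$\Psi(R_\beta)=\psi(\beta)+\frac{R_\beta}\beta=\Delta\int_0^1ug_\beta(u)\,du-\log\gamma-\frac d{2(1+\beta)}.\tag{5}$$
Thus $\Psi$ increases continuously from $\Psi(0)=\mathbb EY$ to $\Psi(\infty):=\Delta-\log\gamma\ge0$.

**Theorem 1.** *Assume (A1)–(A4), and also (A5) if $\Delta>0$. Let $\liminf R_n>0$.*

*(a) For any such radii, including $R_n=\infty$,*
$$J_n^{\rm GG}(R_n)=\log S_n(0)+\Psi(R_n)+o(1).$$
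*One sequence of codes, independent of the radii, attains this value.*

*(b) If $R_n/n\to r$, where $V(r)>0$ and $\{h=r\}$ has Lebesgue measure zero, then*
$$J_n^{\rm AL}(R_n)=R_n+\frac d2\log\frac n{2\pi}+\log\int_{\{h>r\}}\sqrt{\det I(\theta)}\,d\theta+\Psi(R_n)+o(1).$$

*(c) For each fixed $\beta>0$, $J_n^{\exp}(\beta)=\log S_n(0)+\psi(\beta)+o(1)$.*

The conditions on $r$ in (b) always hold when $r=0$. The theorem does not cover $R_n\to0$, nor, in (b), rates $r\ge\sup h$.

The lower bounds hold for most parameters, in the manner of the strong redundancy–capacity theorem of Merhav and Feder [18].

**Theorem 2.** *In the setting of Theorem 1(b), let $w$ have density $\sqrt{\det I}/V(r)$ on $\{h>r\}$. For every sequence of codes $L_n$ and every $t>0$,*
$$\limsup_n\,w\big\{\theta:\rho^{\rm AL}(L_n,\theta,R_n)-R_n\le\log S_n(r)+\Psi(R_n)-t\big\}\le e^{-t}.$$
*In the setting of Theorem 1(a), the same holds with $r=0$ and with $\rho^{\rm GG}$ in place of $\rho^{\rm AL}-R_n$.*

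For ideal lengths, (5) reads
$$\Psi(R)=-\frac d2s,\qquad\text{where }0<s\le1\text{ and }\frac d2(s-1-\log s)=R.$$
This tends to the Clarke–Barron constant $-d/2$ as $R\to0$ and to Rissanen's constant $0$ as $R\to\infty$. For binary prefix codes, the extra cost of integer lengths tends to about $0.029$ bit as $R\to0$. As $R\to\infty$ it tends to the Drmota–Szpankowski constant $\log_2\log_2e\approx0.529$ bit.

Both halves of the proof use a local limit theorem obtained by standard likelihood arguments. Let $\hat\theta=\hat\theta(x)$ be a stationary point of $\Lambda_x$ whose distance from $\tilde\theta(x)$ is within $1/n$ of the smallest possible. If there is no stationary point, choose any point of $\Theta$. Put $\hat\Lambda=\Lambda_x(\hat\theta)$ and $\hat I=-\nabla^2\Lambda_x(\hat\theta)/n$, and write $\langle\cdot\rangle$ for the fractional part.

**Lemma 1.** *For almost every $\theta$ and every sequence $\theta_n=\theta+O(n^{-1/2})$, the following hold under $\mu_{\theta_n}$.*

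1. *With probability tending to one, $\hat\theta$ is stationary. Also $\hat I\to I(\theta)$ and $-\hat\Lambda/n\to h(\theta)$ in probability.*
2. *The vector $\xi_n=\sqrt n\,I(\theta)^{1/2}(\hat\theta-\theta_n)$ converges in law to $\xi$, and $\hat\Lambda-\Lambda_X(\theta_n)-|\xi_n|^2/2\to0$ in probability.*
3. *Under (A5), for any constants $c_n$, the pair $(\xi_n,\langle(\hat\Lambda+c_n)/\Delta\rangle)$ converges in law to $(\xi,U)$. The same holds with $\Lambda_X(\theta_n)$ in place of $\hat\Lambda$.*

*Proof.* First let $\theta_n=\theta$. The score $\nabla\Lambda_X(\theta)$ is a martingale with bounded increments. Its predictable covariance differs from $-\nabla^2\Lambda_X(\theta)$ by another such martingale, and so equals $nI(\theta)+o_P(n)$. The martingale central limit theorem [19, Cor. 3.1] shows that $\nabla\Lambda_X(\theta)/\sqrt n$ is asymptotically normal with mean zero and covariance $I(\theta)$.

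By (A1) and (A2), with probability tending to one, $-\nabla^2\Lambda_X\succeq nI(\theta)/2$ on a fixed small ball about $\theta$. With probability tending to one, that ball then contains exactly one stationary point, namely
$$\theta+(nI(\theta))^{-1}\nabla\Lambda_X(\theta)+o_P(n^{-1/2}).$$
By (A3) this point is $\hat\theta$. Taylor's formula gives parts 1 and 2.

Condition (A5) now gives convergence of the characteristic function of $(\xi_n,\Lambda_X(\theta)/\Delta)$ on $\mathbf R^d\times\mathbf R/\mathbf Z$ to that of $(\xi,U)$. The limit law is unchanged when a constant or a continuous function of the first coordinate is added to the second. Part 3 follows.

In general, pass to a subsequence on which $\sqrt nI(\theta)^{1/2}(\theta_n-\theta)\to v$. Under $\mu_\theta$, the ratio $\mu_{\theta_n}/\mu_\theta$ converges in law, jointly with the variables above, to $e^{v^\top\xi-|v|^2/2}$, which has mean one. By Le Cam's lemmas [20, Ch. 6], limits in probability are preserved under $\mu_{\theta_n}$, and limit laws are reweighted by this factor. The reweighting shifts $\xi$ by $v$ and leaves $U$ uniform and independent. Centering at $\theta_n$ removes the shift. ∎

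## III. Robust Shannon Coding

The main part of our code rounds a rescaled maximized likelihood, as does the generalized Shannon code of [10]. Lemma 1 describes its behavior for almost every $\theta$, whereas the minimax problems concern every $\theta$. For a memoryless source with dyadic probabilities, for example, part 3 of the lemma fails when $D=2$.

We therefore reserve a small part of the Kraft sum for exceptional parameters and strings. This idea was used for the boundary of the simplex in [9] and for atypical strings in [6]. The next lemma bounds the size of the reserve.

**Lemma 2.** *Assume (A1), and let $K\subset\Theta$ be compact. For $F\subseteq K\times\mathcal X^n$, let $F_\theta$ be the set of $x$ such that $(\theta',x)\in F$ for some $\theta'$ with $|\theta'-\theta|<n^{-1/2}$. For large $n$,*
$$\sum_x\sup_{\theta':(\theta',x)\in F}\mu_{\theta'}(x)\le Cn^{d/2}\int\sqrt{\mu_\theta(F_\theta)}\,d\theta,$$
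*where $C$ does not depend on $n$ or $F$, and an empty supremum is zero.*

*Proof.* If $(\theta',x)\in F$ and $|\theta-\theta'|<n^{-1/2}$, Taylor's formula gives
$$\mu_{\theta'}(x)\le C\mu_\theta(x)\,e^{|\nabla\Lambda_x(\theta)|/\sqrt n}\,\mathbf 1\{x\in F_\theta\}.$$
Average over $\theta$ in this ball, enlarge the domain of integration to $\Theta$, and sum over $x$. By the Azuma–Hoeffding inequality, $\mathbb E_{\mu_\theta}e^{2|\nabla\Lambda_X(\theta)|/\sqrt n}$ is uniformly bounded near $K$. Now apply the Cauchy–Schwarz inequality. ∎

We turn to the upper bounds in Theorem 1. Take $r=0$ for parts (a) and (c), and write $S_n=S_n(r)$. Fix $\varepsilon>0$ and make the following choices in order.

1. Choose a finite set $\mathcal B\subset(0,\infty)$ such that, for all $R\in[0,\infty]$,
$$\min\Big\{\Psi(\infty),\ \min_{\beta\in\mathcal B}\big(\psi(\beta)+R/\beta\big)\Big\}\le\Psi(R)+\varepsilon.\tag{6}$$
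The first term suffices for large $R$, and the remaining range is compact. For part (c), include the given $\beta$ in $\mathcal B$.

2. Choose $\delta\in(0,1)$ and a continuous $\omega:\Theta\to[\delta,1]$, equal to $1$ on $\{h\ge r-3\delta\}$, with $\int\omega\sqrt{\det I}<e^\varepsilon V(r)$. This is possible because $\{h=r\}$ is null. Put $\tau=\delta/(4\log M)$.

3. Choose $b>0$ so large that
$$e^{\beta(\psi(\beta)+3\varepsilon)}+e^{-\beta b}\le e^{\beta(\psi(\beta)+4\varepsilon)}\quad(\beta\in\mathcal B),\qquad2\varepsilon-\log\delta+\Psi(\infty)-\tau b\le\Psi(0).\tag{7}$$

4. Choose $\eta>0$ with $2\eta e^{b+\Delta}(2\pi)^{d/2}/V(r)+\eta\le1-e^{-\varepsilon}$. Take $K$ from (A4). Let $K'\subset\Theta$ be a compact neighborhood of $K$, and let $K''\subset\Theta$ be one of $K'$.

*The main code.* Let $\mathcal G$ be the set of strings for which $\hat\theta$ is a stationary point in $K'$, $\hat I\succeq I(\hat\theta)/2$, and $-\hat\Lambda\le n(h(\hat\theta)+\delta)$. For $x\in\mathcal G$, let $L_1(x)$ be
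$$\log S_n+2\varepsilon-\log\gamma-\log\omega(\hat\theta)-\hat\Lambda,$$
rounded up to a multiple of $\Delta$. Denote the amount added in rounding by $\Delta U_n(x)$. There is no rounding if $\Delta=0$. Since $\omega$ is continuous, part 3 of Lemma 1 applies to $U_n$. Put $L_1=\infty$ outside $\mathcal G$.

Integrating the Taylor expansion of $\Lambda_x$ over $|\theta-\hat\theta|\le(\log n)/\sqrt n$ gives, uniformly on $\mathcal G$,
$$e^{\hat\Lambda}\le(1+o(1))\Big(\frac n{2\pi}\Big)^{d/2}\sqrt{\det\hat I}\int_{K''}\mu_\theta(x)\,d\theta.$$
Consequently
$$\sum_xe^{-L_1(x)}\le(1+o(1))\frac{\gamma e^{-2\varepsilon}}{V(r)}\int_{K''}\mathbb E_{\mu_\theta}\Big[\mathbf 1_{\mathcal G}\sqrt{\det\hat I}\;\omega(\hat\theta)e^{-\Delta U_n}\Big]d\theta.$$
The quantity in brackets is bounded, by (A1). By Lemma 1 and the choice of $\omega$, the right side is less than $e^{-\varepsilon}$ for large $n$.

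*The reserve.* Call $(\theta,x)$ *close* if $\theta\in K$, $x\in\mathcal G$ and $|\hat\theta-\theta|\le n^{-1/3}$. For such a pair put
$$Y_n=\Delta U_n-\log\gamma-\big(\hat\Lambda-\Lambda_x(\theta)\big).$$
For large $n$, $\Lambda_x$ is concave between $\hat\theta$ and $\theta$, so $Y_n\le\Psi(\infty)$. Call $\theta$ *good* if
$$\mathbb E_{\mu_\theta}\big[\mathbf 1\{(\theta,X)\text{ is close}\}\,e^{\beta Y_n}\big]\le e^{\beta(\psi(\beta)+\varepsilon)}\qquad\text{for all }\beta\in\mathcal B.$$
Call $(\theta,x)$ *exceptional* unless it is close and $\theta$ is good. Let $\bar\mu(x)$ be the supremum of $\mu_\theta(x)$ over exceptional pairs $(\theta,x)$.

For almost every $\theta\in K$, all points of $K$ within $n^{-1/2}$ of $\theta$ are good for large $n$. Otherwise a sequence of bad points would contradict Lemma 1, since $e^{\beta Y_n}$ is bounded. Moreover, with $\mu_\theta$-probability tending to one, $X$ is close to all these points.

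Hence, if $F$ is the set of exceptional pairs with parameter in $K$, then $\mu_\theta(F_\theta)\to0$ almost everywhere. Lemma 2 and bounded convergence show that $F$ contributes $o(n^{d/2})$ to $\sum_x\bar\mu(x)$. With (A4), this gives $\sum_x\bar\mu(x)\le2\eta n^{d/2}$ for large $n$.

Let $L_2(x)$ be
$$-\log\big(e^{b+\Delta}\bar\mu(x)/S_n+\eta M^{-n}\big),$$
rounded up to a multiple of $\Delta$. Its Kraft sum is at most $1-e^{-\varepsilon}$. Therefore $L=\min(L_1,L_2)$ is a code, and $L\le n\log M+O(1)$. Writing $T=L(x)+\Lambda_x(\theta)-\log S_n$, we have
$$T\le\begin{cases}-b,&(\theta,x)\text{ exceptional},\\2\varepsilon-\log\omega(\hat\theta)+Y_n,&\text{otherwise}.\end{cases}\tag{8}$$

*Parameters with $h(\theta)\ge r-2\delta$.* For large $n$, every nonexceptional pair has $\omega(\hat\theta)=1$. By (7) and (8),
$$T\le\Psi(\infty)+2\varepsilon,\qquad\mathbb E_{\mu_\theta}e^{\beta T}\le e^{\beta(\psi(\beta)+4\varepsilon)}\quad(\beta\in\mathcal B).$$
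Thus (3) and (6) give, simultaneously for all $R$,
$$\rho^{\rm GG}(L,\theta,R)\le\log S_n+\Psi(R)+5\varepsilon.\tag{9}$$
When $r=0$, this covers every parameter.

*Parameters with $h(\theta)<r-2\delta$.* These occur only in part (b). Let $\mathbb D(\nu\|\mu_\theta)\le R_n$, and let $p$ be the $\nu$-probability that $(\theta,X)$ is exceptional. If $p>\tau$, then (7) and (8) give $\mathbb E_\nu T\le\Psi(0)$, so
$$\mathbb E_\nu L-\mathbb H(\nu)\le R_n+\log S_n+\Psi(0).\tag{10}$$
Suppose instead that $p\le\tau$. For large $n$, a nonexceptional string has $L(x)\le-\hat\Lambda+O(\log n)\le n(r-\delta/2)$. Hence
$$\mathbb E_\nu L\le n(r-\delta/2)+\tau n\log M+O(1)=n(r-\delta/4)+O(1)\le R_n,$$
and (10) holds again.

Combine (9) and (10) with $\rho^{\rm AL}\le R_n+\rho^{\rm GG}$, and let $\varepsilon$ decrease slowly with $n$. This proves all the upper bounds in Theorem 1.

## IV. Least Favorable Sources

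Against a prefix code, the maximizing source must depend on the code. It favors the strings on which the lengths are most excessive. The following lemma shows that no pattern of rounding avoids this loss.

**Lemma 3.** *Let $\mu$ be a distribution on a finite set, $T$ a real function on that set, and $g$ a nondecreasing bounded probability density on $[0,1]$. Suppose that $\Delta>0$ and that the distribution function of $\langle T/\Delta\rangle$ under $\mu$ is everywhere within $\kappa$ of the uniform one. Then some $\nu$ satisfies $\mathbb D(\nu\|\mu)\le\int g\log g$ and*
$$\mathbb E_\nu T+\log\mathbb E_\mu e^{-T}\ge\Delta\int_0^1ug(u)\,du-\log\gamma-2\kappa\Delta.\tag{11}$$
*For $\Delta=0$, both conclusions hold with $\nu=\mu$.*

*Proof.* The last claim is Jensen's inequality, so let $\Delta>0$. Sort the points by increasing $T$ and assign them consecutive subintervals of $[0,1]$ of lengths $\mu(x)$. Let $\nu(x)$ be the integral of $g$ over the interval of $x$. Jensen's inequality gives the relative entropy bound. If $Q$ is the quantile function of $T$, the left side of (11) is $\int gQ+\log\int e^{-Q}$.

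The quantile coupling gives a uniform variable $U'$ with $|U'-\langle T/\Delta\rangle|\le\kappa$. Put $T'=\Delta(\lfloor T/\Delta\rfloor+U')$. Its quantile function $Q'$ is within $\kappa\Delta$ of $Q$. Since $T'$ is uniform modulo $\Delta$, it has density at most $1/\Delta$. Therefore $a(u)=Q'(u)-\Delta u$ is nondecreasing.

Chebyshev's inequality for similarly ordered functions, followed by Jensen's inequality, gives
$$\int ga\ge\int a,\qquad\int e^{-\Delta u}e^{-a(u)}du\ge\gamma^{-1}\int e^{-a}\ge\gamma^{-1}e^{-\int a}.$$
Thus $\int gQ'+\log\int e^{-Q'}\ge\Delta\int ug(u)\,du-\log\gamma$. Replacing $Q'$ by $Q$ costs at most $2\kappa\Delta$. ∎

We now prove Theorem 2. By passing to subsequences, assume $R_n\to R\in(0,\infty]$. Fix $\varepsilon>0$, and choose $\beta>0$ with $R_\beta<R$ and $\Psi(R_\beta)>\Psi(R)-\varepsilon$.

Partition a large centered cube $A\subset\mathbf R^d$ into small cubes $A_j$ of volume $|A_j|$, and put $\alpha_j=N_\beta(A_j)/N_\beta(A)$. If $A$ is large enough and the partition fine enough, then
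$$\sum_j\alpha_j\log\frac{\alpha_j}{N_0(A_j)}+\int g_\beta\log g_\beta<R,\tag{12}$$
$$\sum_j\alpha_j\log\frac{(2\pi)^{d/2}N_0(A_j)}{|A_j|}>-\frac d{2(1+\beta)}-\varepsilon.\tag{13}$$
Given a code $L$, put $q(x)=e^{-L(x)}$ and define
$$E_j(\theta)=\big\{x:\sqrt n\,I(\theta)^{1/2}(\hat\theta(x)-\theta)\in A_j\big\},\qquad m_n(\theta)=n^{d/2}\sum_j\alpha_j\frac{q(E_j(\theta))}{|A_j|}.$$

The function $m_n$ measures how much of the Kraft sum is spent near $\theta$. For every compact $K\subset\Theta$,
$$\int_Km_n(\theta)\sqrt{\det I(\theta)}\,d\theta\le1+o(1).\tag{14}$$
To see this, fix $x$. The parameters $\theta\in K$ with $x\in E_j(\theta)$ lie within $O(n^{-1/2})$ of $\hat\theta(x)$. By uniform continuity of $I$, the affine map $\theta\mapsto\sqrt nI(\hat\theta)^{1/2}(\hat\theta-\theta)$ sends them into an $o(1)$-neighborhood of $A_j$. Their Jeffreys volume is therefore at most $(|A_j|+o(1))n^{-d/2}$, uniformly in $x$. Summing against $q$ proves (14).

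For objective (2), put $C_j=E_j(\theta)$. For objective (1), let $C_j$ consist of those $x\in E_j(\theta)$ with $\mu_\theta(x)\le e^{-R_n}$. By (A2), this extra condition has probability tending to one for almost every $\theta$ with $h(\theta)>r$.

In either case, Lemma 1 shows that $\mu_\theta(C_j)\to N_0(A_j)$ for $w$-almost every $\theta$. If $\Delta>0$, it also shows that the conditional distribution function of $\langle\Lambda_X(\theta)/\Delta\rangle$ given $C_j$ converges uniformly to the uniform one.

Apply Lemma 3 to $\mu_\theta(\cdot\mid C_j)$, with $g=g_\beta$ and $T(x)=L(x)+\Lambda_x(\theta)$. For a prefix code, $T\equiv\Lambda_x(\theta)$ modulo $\Delta$, so $\kappa\to0$ at a rate that does not depend on the code. Also,
$$\mathbb E_{\mu_\theta}[e^{-T}\mid C_j]=q(C_j)/\mu_\theta(C_j).$$
Let $\nu_j$ be the resulting distribution, and put $\nu=\sum_j\alpha_j\nu_j$. The sets $C_j$ are disjoint, so the chain rule and (12) give $\mathbb D(\nu\|\mu_\theta)\le R_n$ for large $n$. By (11),
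$$\mathbb E_\nu T\ge\sum_j\alpha_j\log\frac{N_0(A_j)}{q(E_j(\theta))}+\Delta\int_0^1ug_\beta(u)\,du-\log\gamma-o(1).$$
Now use (13), (5) and the concavity of the logarithm. For $w$-almost every $\theta$ and all large $n$,
$$\mathbb E_\nu T\ge\frac d2\log\frac n{2\pi}+\Psi(R_n)-3\varepsilon-\log m_n(\theta).\tag{15}$$
This is a lower bound on $\rho^{\rm GG}$.

For objective (1), the source must also use the whole radius. Let $x^*$ maximize $T$ on the support of $\nu$. The point mass at $x^*$ has relative entropy $-\Lambda_{x^*}(\theta)\ge R_n$. Hence some mixture $\nu'$ of $\nu$ and this point mass has $\mathbb D(\nu'\|\mu_\theta)=R_n$. For this mixture,
$$\mathbb E_{\nu'}L-\mathbb H(\nu')=R_n+\mathbb E_{\nu'}T\ge R_n+\mathbb E_\nu T.$$
So (15) is also a lower bound on $\rho^{\rm AL}-R_n$.

Apart from a set of vanishing $w$-measure, every parameter in the event of Theorem 2 therefore has $V(r)m_n(\theta)\ge e^{t-3\varepsilon}$. By (14) and Markov's inequality, the parameters in $K$ with this property have $w$-measure at most $e^{3\varepsilon-t}+o(1)$. Letting $K$ exhaust $\Theta$ and $\varepsilon\to0$ proves Theorem 2.

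Since $e^{-t}<1$ for every $t>0$, the lower bounds in Theorem 1(a) and (b) follow. Finally, (3) gives $J_n^{\exp}(\beta)\ge J_n^{\rm GG}(R_\beta)-R_\beta/\beta$, which with (5) proves part (c). This completes the proof of Theorem 1. ∎

The same argument shows that the code in part (b) must depend on the radius. Suppose that $0<r<r'$ both satisfy its conditions and that $V(r')<V(r)$. Assume that one sequence of codes is optimal to within $o(1)$ at both radii $nr$ and $nr'$. Outside sets of vanishing Jeffreys volume, (15) then forces
$$m_n\ge e^{-4\varepsilon}/V(r')\ \text{ on }\{h>r'\},\qquad m_n\ge e^{-4\varepsilon}/V(r)\ \text{ on }\{r<h\le r'\}.$$
For small $\varepsilon$ this contradicts (14).

## V. Finite-State Nominal Sources

It remains to verify the hypotheses. Fix a finite state set $\mathcal S$, an initial state $s_0$, and a next-state function $f:\mathcal S\times\mathcal X\to\mathcal S$ whose graph is strongly connected. A table $p(a\mid s)$ of conditional probabilities defines the source
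$$\mu(x)=\prod_{t=1}^np(x_t\mid s_{t-1}),\qquad s_t=f(s_{t-1},x_t).$$
This includes memoryless sources and Markov sources of any given order.

**Theorem 3.** *Conditions (A1)–(A5) hold, for every $D\ge2$, in each of the following cases.*

*(i) $\Theta$ is the set of all strictly positive tables, so that $d=|\mathcal S|(M-1)$. Here Theorem 1(b) applies to every $r\in[0,\log M)$.*

*(ii) $\Theta$ is bounded and has a null boundary, and on a neighborhood of its closure $\theta\mapsto p_\theta$ is a one-to-one $C^3$ map of rank $d$ into the strictly positive tables.*

*Proof.* Condition (A1) is immediate. Let $n_e$ count the uses of the edge $e=(s,a)$, and let $n_s=\sum_an_{(s,a)}$. By the ergodic theorem, $n_{(s,a)}/n\to\sigma_\theta(s)p_\theta(a\mid s)$, where $\sigma_\theta>0$ is the stationary distribution. This gives (A2), with $h$ the entropy rate and
$$I(\theta)=\sum_{s,a}\sigma_\theta(s)p_\theta(a\mid s)\,\nabla\log p_\theta(a\mid s)\,\nabla\log p_\theta(a\mid s)^\top.$$
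For (A3), take a parameter in the closure of $\Theta$ whose table is nearest to the empirical table.

In case (i), $h$ is real analytic and nonconstant on a connected set, with maximum $\log M$. Its level sets are therefore null, and $V(r)>0$ for $r<\log M$.

*Condition (A4), case (ii).* Let $K$ consist of the points at distance at least $\delta$ from the complement of $\Theta$. Apply Lemma 2, on a neighborhood of the closure of $\Theta$, to $(\Theta\setminus K)\times\mathcal X^n$. For large $n$, the sum in (A4) is at most $Cn^{d/2}$ times the volume of the $2\delta$-neighborhood of $\partial\Theta$. This volume tends to zero with $\delta$. The Jeffreys integral is finite because $I$ is bounded.

*Condition (A4), case (i).* Here $\det I\le\prod_{s,a}p(a\mid s)^{-1}$, so the Jeffreys integral is finite. For the sum we use the last-exit argument behind Whittle's counting formula [21].

Fix the set $\mathcal S'$ of visited states, the final state $v$, and the last exit edge from each other visited state. These edges form a tree $\mathcal T$ directed toward $v$. A string is determined by its lists of exits from each state. So the number of strings with these data and given counts is at most
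$$\prod_{s\in\mathcal S'}\frac{n_s!}{\prod_an_{(s,a)}!}\prod_{(s,a)\in\mathcal T}\frac{n_{(s,a)}}{n_s}.$$
By Stirling's formula, the multinomial coefficient at $s$, multiplied by the maximized likelihood of the exits from $s$, is at most $C(n_s+1)^{1/2}\prod_a(n_{(s,a)}+1)^{-1/2}$. For a tree edge $e$ leaving $s$, we have $(n_e/n_s)\sqrt{(n_s+1)/(n_e+1)}\le1$. The total maximized likelihood of these strings is therefore at most
$$C\sqrt n\prod_{e\notin\mathcal T}(n_e+1)^{-1/2}.\tag{16}$$

By flow conservation, the nontree counts determine the tree counts. Let $\ell(s)$ be the tree distance from $s$ to $v$. Telescoping gives
$$\sum_{e=(s,a):\,n_e>0}n_e\big(1+\ell(f(s,a))-\ell(s)\big)=n-\ell(s_0),$$
in which tree edges have coefficient zero. Hence some nontree edge $e_0$ with positive coefficient has $n_{e_0}\ge cn$, and its count is determined by the other nontree counts.

After also fixing $e_0$, we can bound (16) by $C\prod(n_e+1)^{-1/2}$, where the product is over $|\mathcal S'|(M-1)$ counts that determine all the others. The total maximized likelihood of all strings is thus $O(n^{d/2})$, and strings with $\mathcal S'\ne\mathcal S$ contribute $o(n^{d/2})$.

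For each $v$, the count vectors lie in an affine space of dimension $d$. No coordinate $n_e$ is constant on that space, since the stationary frequency of $e$ varies with the table. For fixed $\delta$ and large $n$, at most $C\delta n^d$ count vectors therefore have $\min_en_e\le\delta n$. By Hölder's inequality, those with $\mathcal S'=\mathcal S$ contribute at most
$$C(\delta n^d)^{1/3}\Big(\sum_{k=0}^n(k+1)^{-3/4}\Big)^{2d/3}\le C'\delta^{1/3}n^{d/2}.$$

For every other string, all entries of the empirical table exceed $\delta$, and all $n_s$ exceed $\delta n$. Let $K$ consist of the tables whose entries are all at least $\delta/2$. By Pinsker's inequality, a table outside $K$ gives such a string at most $e^{-\delta^3n/2}$ times its maximized likelihood. Taking $\delta$ small proves (A4).

*Condition (A5).* We use the spectral criterion that Merhav and Szpankowski [22] applied to Shannon codes for a known Markov source. Put $y=2\pi k/\Delta$. The expectation in (A5) is the $s_0$ entry of $G_n^n\mathbf 1$, where the matrices $G_n$ converge to
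$$G(s,s')=\sum_{a:f(s,a)=s'}p_\theta(a\mid s)^{1+iy}.$$
It tends to zero whenever $G$ has spectral radius less than one.

Otherwise $Gz=\lambda z$ for some $z\ne0$ and $|\lambda|=1$. Start at a coordinate of $z$ of largest modulus. Equality in the triangle inequality and strong connectivity show that $|z|$ is constant and that
$$p_\theta(a\mid s)^{iy}z(f(s,a))=\lambda z(s)$$
on every edge. Therefore $\Lambda_x(\theta)-\Lambda_{x'}(\theta)\in(2\pi/y)\mathbf Z$ whenever $x$ and $x'$ have the same length and final state.

Suppose this held on a set of parameters of positive measure. The gradient of a $C^1$ function vanishes almost everywhere on each of its level sets, and there are only countably many pairs of strings and levels. At almost every parameter in the set, the score would then take at most $|\mathcal S|$ values for each $n$. This contradicts its asymptotic normality, which was proved in Lemma 1 without (A5). ∎

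In case (i), tables with zero entries may be added without changing Theorem 1, because the first bound in (8) passes to limits. As an example, take all binary memoryless sources and a radius $nr$ with $0<r<\log2$. Let $a<1/2$ have binary entropy $r$. For binary prefix codes,
$$J_n^{\rm AL}(nr)=nr+\frac12\log\frac n{2\pi}+\log\big(\pi-4\arcsin\sqrt a\big)-\log\log2+o(1).$$

Finally, we explain why the sources of Section IV had to depend on the code. Take a family in case (ii), with $D=2$ and $R$ fixed. Every admissible source satisfies $\nu(x)\log(1/\mu_\theta(x))\le R+\log2$, so every mixture of admissible sources has largest probability $O(1/n)$.

By Gallager's theorem [23], the redundancy of a binary Huffman code is at most its source's largest probability plus $0.0861$ bit. For any prior on the admissible sources, the Huffman code of the mixture therefore has average redundancy at most $0.0861+o(1)$ bit above the ideal minimax value. Theorem 1 shows that the true excess approaches $0.529$ bit as $R$ grows. Thus, for every sufficiently large fixed radius, the minimax and maximin redundancies of prefix codes remain a positive distance apart as $n\to\infty$.
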